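# When Does Collective Learning Make a Shallow GNN Bayes Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Collective learning (Hang, Neville and Ribeiro, 2020) repeatedly retrains a shallow Graph Neural Network (GNN) on labels sampled from its own last predictions. It is known to enlarge what a GNN can represent. However, each iteration is trained only for its own loss and passes on nothing but predicted labels, so expressiveness does not tell us what is learned. In this work, we determine when this greedy procedure, with population training and a nonlinear readout, converges to the Bayes predictor that sees the whole graph. A $d$-hop classifier does so for every pairwise conditional random field on a graph if and only if any two nodes on a common cycle are within $d$ hops. On forests one layer suffices, and for bounded degree the numbers of iterations and samples are independent of the graph size. On graphs of large girth and maximum degree $\Delta$ there is a sharp threshold in the coupling strength $\theta$: one layer suffices if $\theta(\Delta-1)<1$, and no fixed depth suffices if $\theta(\Delta-1)>1$.

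## 1 Introduction

A GNN with $d$ layers classifies a node from its $d$-hop neighborhood. The best prediction, however, can depend on attributes and observed labels that are arbitrarily far away. Collective classification addresses this gap by feeding predicted labels back into a local classifier (Neville and Jensen, 2000). The CL-GNN framework of Hang et al. (2020) does so with Monte Carlo samples and retrains the GNN at every iteration. Its authors show that it is more expressive than the underlying GNN and can reach beyond $d$ hops.

Such results say that good parameters exist, but the training procedure has no evident reason to select them. A node is rewarded for predicting its own label, never for relaying something that another node needs. Moreover, its prediction mixes new evidence with the echo of what its neighbors told it earlier. Belief propagation avoids this echo by keeping a message on every directed edge. Collective learning keeps one prediction per node and no history.

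In this work, we ask what the *trained* procedure converges to.

**Contributions.** For labels that follow a pairwise conditional random field, we first characterize the graphs on which $d$-hop collective learning is always Bayes optimal in the limit (Theorem 1). We then give size-independent rates for one layer on forests (Theorem 2), and locate the threshold for graphs of large girth (Theorem 3). We also show that an error of order $1/K$ from $K$ samples is unavoidable (Proposition 2). To our knowledge, these are the first results on convergence of a stagewise-trained collective classifier to the Bayes predictor. The main tool is an update rule on node predictions alone, for which a weighted version of the training loss is a Lyapunov function.

## 2 Problem formulation

Let $G=(V,E)$ be a simple graph with $n$ nodes. The attributes $X=(x_v)_{v\in V}$ have an arbitrary joint distribution. Given $X$, the labels $Y\in\{1,\dots,C\}^V$, $C\ge2$, follow a pairwise *conditional random field* (CRF):

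$$P(y\mid X)\propto\prod_{v\in V}\phi_v(y_v)\prod_{uv\in E}\psi_{uv}(y_u,y_v).$$

Here $\phi_v\ge0$ is a fixed function of $x_v$, with nonempty support $S_v$, and $\psi_{uv}>0$ is a fixed function of $(x_u,x_v)$. The learner is not given these functions. Partially labeled graphs are included: if labels are revealed by a mask independent of $Y$ given $X$, we put them in the attributes and make the corresponding $S_v$ singletons.

The CRF has *strength at most* $\theta=\tanh(\beta/4)\in(0,1)$ if every edge potential satisfies

$$\psi(i,j)\,\psi(i',j')\le e^{\beta}\,\psi(i,j')\,\psi(i',j)\quad\text{for all labels } i,i',j,j'.$$

For example, the Ising potential $1+\theta yy'$ on $\{\pm1\}^2$ has strength $\theta$. We always assume $\beta<\infty$.

The Bayes predictor is $\mu_v=P(Y_v=\cdot\mid X)$. It is the best prediction available from a most-expressive graph representation. We measure the predictions $b^{(T)}_v$ of iteration $T$ by their excess cross-entropy

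$$R_T=\frac1n\sum_{v}\mathbb E\,\mathrm{KL}\big(\mu_v\,\|\,b_v^{(T)}\big).$$

By Pinsker's inequality, the excess classification error is at most $\sqrt{2R_T}$. Section 4 determines when the following hypothesis holds.

**Hypothesis 1.** *Iteration can replace depth: with enough iterations and samples, collective learning of fixed depth makes $R_T$ arbitrarily small.*

## 3 Framework: collective learning with optimal training

Fix a depth $d\ge1$ and a sample size $1\le K\le\infty$. Let $b_v^{(0)}$ be uniform on $S_v$. Iteration $t=1,\dots,T$ has three steps.

**Step 1. Sampling.** Every node $u$ independently draws $K$ labels from $b_u^{(t-1)}$ as its *feedback*. We write

$$q_u(c)=\frac{1+\#\{\text{samples at } u \text{ equal to } c\}}{K+|S_u|},\qquad c\in S_u.$$

If $K=\infty$, the feedback is $q_u=b_u^{(t-1)}$ itself.

**Step 2. Local representation.** The *egonet* of $v$ is the rooted subgraph induced by the nodes within $d$ hops of $v$, with their attributes and feedback, up to isomorphism. A *view* $\omega_v$ is a fixed function of the egonet from which one can recover the *star*

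$$\big(x_v,\ q_v,\ \{\!\{(x_u,q_u):uv\in E\}\!\}\big).$$

The view is *full* if one can recover the whole egonet labeled by the pairs $(x_u,q_u)$.

**Step 3. Greedy training.** Choose a measurable $f_t$, shared by all nodes, that minimizes $\sum_v\mathbb E[-\log f_t(\omega_v)(Y_v)]$. Set $b_v^{(t)}=f_t(\omega_v)$.

Thus $f_t$ is the conditional law of $Y_U$ given $\omega_U$, for a uniformly random node $U$. The feedback is independent of $Y$ given $X$, so

$$f_t(\omega)=\mathbb E[\mu_U\mid\omega_U=\omega].\tag{1}$$

In particular, $b_v^{(t)}$ has support exactly $S_v$ almost surely.

**Relation to CL-GNN.** CL-GNN runs a GNN on each of the $K$ sampled labelings and averages the outputs into an embedding $Z_v$. For $K=\infty$ it takes the expectation.

**Proposition 1.** *Suppose the attributes take finitely many values, and the GNN outputs a one-hot code of the depth-$d$ Weisfeiler–Lehman color. Then $Z_v$ is a view if $K=\infty$, or if the neighbors of each node have distinct attributes. It is a full view if the attributes contain node identifiers.*

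Our setting departs from that of Hang et al. in three ways. We minimize the population loss, we keep one label mask across iterations, and we allow any readout of $Z_v$ in place of an affine map followed by a softmax. The positive results below use this nonlinear readout.

## 4 Collective learning analysis

*Can nodes that only predict their own labels recover everything the graph says about those labels?* The answer depends on the cycles of the graph. Proofs are in the supplementary material.

### 4.1 The graphs on which collective learning is always Bayes optimal

A *block* of $G$ is a bridge or a maximal 2-connected subgraph.

**Theorem 1 (Characterization).** *Fix $G$, $d$ and $C$.*

*(a) Suppose any two nodes on a common cycle are at distance at most $d$ in $G$. Let every block have at most $s$ edges, and put $\lambda=e^{-2\beta s}$. Then for every CRF on $G$ and every full view,*

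$$R_T\le\frac2\lambda\Big(e^{-\lambda T/(2n)}\log C+\frac{2nC}{\lambda K}\Big).$$

*(b) Otherwise there are a CRF on $G$ and a constant $c>0$ such that $R_T\ge c$ for every view, every $T$ and every $K\le\infty$.*

The required depth is therefore the largest diameter of a block, however large the diameter of $G$ is. Part (a) covers continuous attributes with finite $K$, so it does not rely on hiding information in the digits of real-valued predictions.

### 4.2 How far one layer goes

The next two upper bounds hold for every view, hence already for $d=1$. Let $G$ have maximum degree at most $\Delta\ge2$, and let the CRF have strength at most $\theta$. The constants $A$ depend only on $\theta$, $\Delta$ and $C$.

**Theorem 2 (Forests).** *Let $G$ be a forest.*

*(a) For every $\theta<1$ and $\varepsilon\in(0,1/2)$, we have $R_T\le\varepsilon$ whenever $T,K\ge\varepsilon^{-A}$.*

*(b) If $\theta^2(\Delta-1)<1$, then $R_T\le A\,(e^{-T/A}+1/K)$.*

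Theorem 1(b) rules out exact optimality on graphs with long cycles. One might still expect graphs of large girth to behave almost like forests. This holds only up to a threshold.

**Theorem 3 (Threshold at large girth).** *Let $\rho=\theta(\Delta-1)$.*

*(a) If $\rho<1$ and $G$ has girth at least $g$, then*

$$R_T\le A\,\big(e^{-T/A}+1/K+\rho^{g/2}\big).$$

*(b) If $\rho>1$, then for every $d$ there is $c>0$ with the following property. For every $g$, some graph of girth at least $g$ and maximum degree at most $\Delta$ carries a CRF of strength at most $\theta$ with $R_T\ge c$ for all views, $T$ and $K$. On this instance, a $(d+1)$-hop classifier without feedback is Bayes optimal.*

The failure in part (b) is caused by training. With a full view, two hand-designed iterations are exactly optimal on this instance: the nodes that see one missing bit output it as their label, and their neighbors then read it. Greedy training never selects the first of these iterations.

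### 4.3 Optimization and sampling

The positive results share one argument. On a forest, we construct a one-hop rule $\Phi$ and degree-dependent weights $w_v\ge1$ such that, for every $X$ and all predictions $q$,

$$\sum_v w_v\,\mathrm{KL}(\mu_v\|\Phi(q)_v)\le\sum_v w_v\,\mathrm{KL}(\mu_v\|q_v)-\mathrm{KL}\big(P(\cdot\mid X)\,\|\,Q^q\big).$$

Here $Q^q$ is the Markov random field with the true edge potentials and node marginals $q$. The learner need not follow $\Phi$. At each iteration it does at least as well as $\Phi$, and the inequality holds wherever the previous iteration ended. The argument also tolerates inexact training (see the remark after Lemma 4).

The term $1/K$ in Theorems 2(b) and 3(a) cannot be improved, even with unlimited iterations.

**Proposition 2.** *For all $d$, $\theta$ and $K<\infty$, there is a binary CRF of strength $\theta$ on a path such that $R_T\ge\theta^{2d+2}/(32(d+2)^2K)$ for every view and every $T$.*

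## 5 Related work

**On collective learning and GNNs.** Stagewise training on neighbors' predictions appears in stacked graphical learning (Kou and Cohen, 2007) and in auto-context (Tu and Bai, 2010). The latter proves that the training loss does not increase, which leaves its limit open. Hang et al. (2020) and work on random node features (Abboud et al., 2021; Nerem et al., 2026) study what sampled inputs make representable. Rohatgi et al. (2024) show that node embeddings can simulate edge messages when memory is unrestricted. Baranwal et al. (2023) study message-passing classifiers on sparse graphs against a benchmark of bounded radius. In our setting the transmitted state is fixed by the loss, and the benchmark sees the entire graph.

**On exchanging predictions.** Bayesian agents who exchange posteriors come to agree, but need not pool their information (Geanakoplos and Polemarchakis, 1982). Kong and Schoenebeck (2023) give conditions under which they do. The closest work to ours is Kearns et al. (2025), with subsequent rates by Bateni et al. (2026). There, agents in a directed acyclic graph train on their parents' predictions and compete with a benchmark such as the best linear model on all features. In these works all agents predict the *same* label. In ours each node predicts a different label, so copying a better-informed neighbor is not an option. The principle that local optimality gives global optimality in convex team problems goes back to Radner (1962).

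**On variational inference.** Welling and Teh (2001) minimize the Bethe free energy as a function of node marginals. Our rule $\Phi$ is a mirror descent step on that function. Lemma 3 applies the relative smoothness argument of Bauschke et al. (2017) and Lu et al. (2018). What we add is that the Bregman distance to the optimum is the excess supervised loss, with weights that each node can see. The message contraction in Theorem 3(a) is standard in the analysis of loopy belief propagation (Ihler et al., 2005).

## 6 Conclusion

We asked when greedy collective learning reaches the Bayes predictor. On a fixed graph, the answer is given by the diameters of its blocks. At large girth, it is given by the threshold $\theta(\Delta-1)=1$. We leave open the critical case, the affine readout, and learning from finitely many training labels. Our lower bounds are worst-case and concern cross-entropy rather than accuracy.

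## 7 Potential biases

Bayes optimality is relative to the training distribution. When collective learning succeeds, it also reproduces any unwanted dependence of a node's label on distant attributes, even though each iteration looks only a few hops away.

# Supplementary Material

## A Proof of Proposition 1

The embedding $Z_v$ is the empirical law of the color of $v$, or its exact law if $K=\infty$. It is therefore a function of the egonet. For a sampled labeling $\hat Y$, the color determines $(x_v,\hat Y_v)$ and the multiset of pairs $(x_u,\hat Y_u)$ over the neighbors. Hence $Z_v$ determines $x_v$ and $q_v$. If the neighbors have distinct attributes, it also determines each $(x_u,q_u)$.

If $K=\infty$, then $Z_v$ determines the polynomial

$$\mathbb E\prod_{u:uv\in E}z_{x_u,\hat Y_u}=\prod_{u:uv\in E}\ \sum_c q_u(c)\,z_{x_u,c}.$$

Each linear factor has coefficient sum one, so unique factorization recovers the multiset of pairs $(x_u,q_u)$.

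With identifiers, the color determines $(x_u,\hat Y_u)$ for every $u$ within $d$ hops. The edges among these nodes are known because $G$ is fixed. ∎

## B A descent lemma for greedy training

Until Lemma 4, fix $X$. Let $\mathcal P$ be the set of families $a=(a_v)$ in which $a_v$ is a probability vector with support exactly $S_v$. A gradient with respect to $a_v$ is a function on $S_v$, defined up to a constant. Write $\operatorname{osc}f=\max f-\min f$, so that $|\langle f,a_v-a'_v\rangle|\le\operatorname{osc}f$. Let $N(a_v)=\sum_c a_v(c)\log a_v(c)$. We use two standard facts.

**Birkhoff's theorem (1957).** For positive vectors let $\delta(f,f')=\operatorname{osc}\log(f/f')$. A positive matrix $\psi$ of strength at most $\theta$ satisfies

$$\delta(\psi f,\psi f')\le\min\{\beta,\ \theta\,\delta(f,f')\}.\tag{2}$$

Transposing, taking submatrices, and rescaling rows or columns do not increase strength.

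**Exponential family duality** (Wainwright and Jordan, 2008, Chapter 3). For a subgraph $B$, let $\Psi_B$ be the product of its edge potentials. A *tilt* of $B$ is a probability law on $\prod_{v\in B}S_v$ of the form $\Psi_B(y)\exp\sum_v h_v(y_v)$. For each $a\in\mathcal P$, exactly one tilt $Q_B^a$ has node marginals $(a_v)_{v\in B}$. Its fields $h_v^B(a)$ are unique up to constants. The function

$$F_B(a)=\mathbb E_{Q_B^a}\log(Q_B^a/\Psi_B)$$

is smooth and convex, with $\nabla_vF_B=h_v^B$. Its Hessian is the inverse covariance:

$$\nabla^2F_B(a)[\zeta,\zeta]=\max_{(f_v)}\Big\{2\sum_v\langle\zeta_v,f_v\rangle-\operatorname{Var}_{Q_B^a}\sum_vf_v(Y_v)\Big\}.\tag{3}$$

Its Bregman divergence is

$$D_B(a',a):=F_B(a')-F_B(a)-\langle\nabla F_B(a),a'-a\rangle=\mathrm{KL}(Q_B^{a'}\|Q_B^a).$$

**Lemma 1.** *Put $\Sigma=\sum_{v\in B}\mathrm{KL}(a'_v\|a_v)$.*

1. *If $B$ is an edge, then $\Sigma/(1+\theta)\le D_B(a',a)\le\Sigma/(1-\theta)$.*
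2. *If $B$ is a forest, then $D_B(a',a)\ge\Sigma/\Lambda(B)$, where $\Lambda(B)$ is the spectral norm of the matrix $(\theta^{\operatorname{dist}_B(u,v)})_{u,v}$.*
3. *If $B$ has at most $s$ edges, then $D_B(a',a)\le e^{2\beta s}\Sigma$.*

*Proof.* Without edges, $F_B=\sum_vN(a_v)$, $D_B=\Sigma$, and the variance in (3) is $\sum_v\operatorname{Var}f_v$. Suppose every tilt of $B$ satisfies $\operatorname{Var}\sum f_v\ge\lambda\sum\operatorname{Var}f_v$. Then (3) bounds the Hessian of $F_B$ by $1/\lambda$ times that of $\sum_vN(a_v)$. Integrating along the segment from $a$ to $a'$ gives $D_B\le\Sigma/\lambda$. Likewise, $\operatorname{Var}\sum f_v\le\Lambda\sum\operatorname{Var}f_v$ gives $D_B\ge\Sigma/\Lambda$. It remains to compare variances.

(1) The two conditional expectation operators of a tilt of an edge are stochastic matrices of strength at most $\theta$. Applying (2) to $e^{\epsilon f}$ and $1$, and letting $\epsilon\to0$, shows that each contracts $\operatorname{osc}$ by the factor $\theta$. They are adjoint to each other, and the eigenvalues of their product on mean-zero functions are therefore at most $\theta^2$. So each has $L^2$ norm at most $\theta$ on mean-zero functions, and $2|\operatorname{Cov}(f_u,f_v)|\le\theta(\operatorname{Var}f_u+\operatorname{Var}f_v)$.

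(2) In a tilt of a forest, each edge marginal is a tilt of that edge. By the Markov property and part 1, the correlation of $f_u$ and $f_v$ is at most $\theta^{\operatorname{dist}_B(u,v)}$ in absolute value.

(3) Each $\psi(i,j)$ is $\psi(i,1)\psi(1,j)/\psi(1,1)$ times a factor in $[e^{-\beta},e^\beta]$. Hence a tilt $Q$ has a density $r$ with respect to some product law $\pi$, with $\max r\le e^{2\beta s}\min r$. Since $\operatorname{Var}f=\min_c\mathbb E(f-c)^2$,

$$\operatorname{Var}_Q\sum f_v\ge(\min r)\sum\operatorname{Var}_\pi f_v\ge\frac{\min r}{\max r}\sum\operatorname{Var}_Qf_v.\qquad∎$$

Now divide $G$ into *pieces*, which are either its edges or its blocks. Let $k_v$ be the number of pieces containing $v$. Define

$$F(a)=\sum_{\text{pieces }B}F_B(a)+\sum_v\big[(1-k_v)N(a_v)-\langle a_v,\log\phi_v\rangle\big].$$

Its Bregman divergence is

$$D(a',a)=\sum_BD_B(a',a)+\sum_v(1-k_v)\,\mathrm{KL}(a'_v\|a_v).\tag{4}$$

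With $m_{B\to v}=a_ve^{-h_v^B(a)}$, its gradient is

$$\nabla_vF(a)=\log a_v-\log\phi_v-\sum_{B\ni v}\log m_{B\to v}.\tag{5}$$

For an edge $e=uv$, the marginal constraint at $v$ reads

$$m_{e\to v}(j)\propto\sum_i\psi_{uv}(i,j)\,a_u(i)/m_{e\to u}(i).\tag{6}$$

**Lemma 2.** *If the pieces are the blocks, then $D=D_G$ and $\mu$ minimizes $F$.*

*Proof.* Order the blocks so that each meets the union of the earlier ones in at most one node. Gluing the laws $Q_B^a$ in this order shows that $\prod_BQ_B^a\prod_va_v^{1-k_v}$ is a probability law with block marginals $Q_B^a$ and node marginals $a$. It is a tilt of $G$, so it equals $Q_G^a$. Therefore $F(a)=F_G(a)-\sum_v\langle a_v,\log\phi_v\rangle$, which gives $D=D_G$ and convexity. The law $P(\cdot\mid X)$ is the tilt with fields $\log\phi_v$, up to constants. Hence $\nabla F(\mu)=0$. ∎

Take $\lambda=1-\theta$ for edges and $\lambda=e^{-2\beta s}$ for general blocks. Define

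$$w_v=1+k_v(1/\lambda-1),\qquad W(a',a)=\sum_vw_v\,\mathrm{KL}(a'_v\|a_v),$$

$$\Phi(q)_v\propto q_v\exp\big(-\nabla_vF(q)/w_v\big).$$

Lemma 1 and (4) give $D\le W$.

**Lemma 3.** *For every $q\in\mathcal P$, with $p=\Phi(q)$,*

$$W(\mu,p)\le W(\mu,q)-D(\mu,q)+F(\mu)-F(p).$$

*Proof.* We have $\nabla_vF(q)=w_v\log(q_v/p_v)$ up to a constant. Hence

$$\langle\nabla F(q),\mu-p\rangle=W(\mu,p)-W(\mu,q)+W(p,q).$$

By the definition of $D$, the left side also equals $F(\mu)-F(p)-D(\mu,q)+D(p,q)$. Now use $D(p,q)\le W(p,q)$. ∎

Call the pieces *visible* if $(k_v,\Phi(q)_v)$ is one fixed function of $\omega_v$ for all $v$. By (5), this pair depends only on the pieces at $v$ with their attributes and values of $q$. In particular, edges are visible in every view.

**Lemma 4.** *Suppose the pieces are visible. Suppose $\alpha\in(0,1]$ and $\gamma\ge0$ satisfy*

$$D(\mu,q)+F(p)-F(\mu)\ge\alpha W(\mu,q)-\gamma n\tag{7}$$

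*for all $X$ and all $p,q\in\mathcal P$. Then, with $\bar w=\frac1n\sum_vw_v$,*

$$R_T\le\bar w\Big(e^{-\alpha T}\log C+\frac C{\alpha K}\Big)+\frac\gamma\alpha.$$

*Proof.* Put $W_t=\mathbb E\,W(\mu,b^{(t)})$, and let $q$ be as in Step 1 of iteration $t$.

A binomial variable $J$ with parameters $(K,b)$ satisfies $\mathbb E[1/(J+1)]\le1/((K+1)b)$. Conditionally on $X$ and $b^{(t-1)}$, Jensen's inequality therefore gives, for every $c\in S_v$,

$$\mathbb E\log\frac{b_v^{(t-1)}(c)}{q_v(c)}\le\log\frac{K+C}{K+1}\le\frac CK.$$

Thus $\mathbb E\,W(\mu,q)\le W_{t-1}+n\bar wC/K$. This also holds for $K=\infty$.

By (1), $f_t$ minimizes the expected KL divergence separately for each value of the view. It therefore also minimizes the loss weighted by $w_v$, since $w_v$ is a function of the view. As $\Phi$ is an admissible competitor, $W_t\le\mathbb E\,W(\mu,\Phi(q))$. Lemma 3 and (7) now give

$$W_t\le(1-\alpha)\big(W_{t-1}+n\bar wC/K\big)+\gamma n.$$

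Iterate from $W_0\le n\bar w\log C$, and use $nR_T\le W_T$. ∎

*Remark.* Suppose each trained predictor is supported on $S_v$ and has loss within $\epsilon$ per node of the minimum. Its weighted loss is then within $\epsilon n\max_vw_v$ of the minimum. So Lemma 4 holds with $\gamma$ increased by $\epsilon\max_vw_v$.

## C Proof of Theorem 1

**Part (a).** Use blocks as pieces. Any two nodes of a 2-connected graph lie on a common cycle, so every block containing $v$ lies in the egonet of $v$. These are then exactly the blocks of the egonet that contain $v$. Hence the pieces are visible in a full view.

We have $\sum_vk_v\le2\sum_B(|V(B)|-1)\le2n$, so $\bar w\le2/\lambda$. By Lemma 2 and data processing, $F(p)\ge F(\mu)$ and

$$D(\mu,q)=\mathrm{KL}(Q_G^\mu\|Q_G^q)\ge\max_v\mathrm{KL}(\mu_v\|q_v)\ge\frac\lambda{2n}W(\mu,q).$$

Apply Lemma 4 with $\alpha=\lambda/(2n)$ and $\gamma=0$.

**A construction for the lower bounds.** We use labels $\pm1$. For $C>2$, split the label $-1$ into $C-1$ copies and divide its node potential equally among them. This does not change the strength.

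Let $\xi$ be a fair random bit. Designate some nodes as *readers*, and give each reader $z$ two distinct neighbors $s_z,s'_z$ that are not readers. Every attribute consists of the node's identifier and possibly $\xi$. Only nodes at distance more than $d$ from all readers may carry $\xi$. For a parameter $\tau\in(0,1/2)$, the potentials are as follows.

- Non-readers have $\phi\equiv1$. An edge between non-readers has potential $1+\theta yy'$ (*on*) or $1$ (*off*). The choice may depend on $\xi$ if an endpoint carries it.
- A reader has $\phi(+1)=1$ and $\phi(-1)=2$. Its two designated edges have $\psi(+1,y)=1+2\tau y$ and $\psi(-1,y)=1-\tau y$, where the first argument is the reader's label. Its other edges have potential $1$.

We fix $\tau=\tau(\theta)$ small enough that the strength is at most $\theta$. Let $\kappa_z(\xi)$ be the mean of $Y_{s_z}Y_{s'_z}$ in the model with $z$ deleted.

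**Lemma 5.** *For every view, $T\ge1$ and $K$,*

$$R_T\ge\frac{\tau^4}{32n}\sum_z\big(\kappa_z(1)-\kappa_z(0)\big)^2.$$

*Proof.* Summing out a reader leaves the factor

$$(1+2\tau y)(1+2\tau y')+2(1-\tau y)(1-\tau y')=3(1+2\tau^2yy').\tag{8}$$

So the law of the non-readers is invariant under a global sign change, also after deleting a reader. Their marginals do not depend on $\xi$. For a reader,

$$\mu_z(+1)=\frac{1+4\tau^2\kappa_z}{3(1+2\tau^2\kappa_z)}.$$

The derivative in $\kappa_z$ is $2\tau^2/(3(1+2\tau^2\kappa_z)^2)\ge\tau^2/4$.

We claim that every $b_v^{(t)}$ is deterministic. This holds at $t=0$. Since the view identifies the node, (1) gives $b_v^{(t)}=\mathbb E[\mu_v\mid\omega_v]$. For a non-reader this is constant. The egonet of a reader does not contain $\xi$, and by induction its feedback comes from deterministic predictions. Its view is therefore independent of $\xi$, which proves the claim.

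If $\mu_z(+1)$ takes two equally likely values that differ by $\eta$, Pinsker's inequality shows that any deterministic prediction has expected KL divergence at least $\eta^2/2$. Sum over the readers. ∎

**Part (b).** Take a cycle of length $\ell$ through nodes $u,z$ at distance more than $d$. Let $z$ be the only reader, with its two cycle neighbors designated, and let only $u$ carry $\xi$. Edges outside the cycle are off. The cycle edges not at $z$ are on, except that those at $u$ are off when $\xi=0$. Then $\kappa_z(0)=0$ and $\kappa_z(1)=\theta^{\ell-2}$, and Lemma 5 applies. ∎

## D Proof of Theorem 2

Use edges as pieces. They are the blocks of a forest, so $D=D_G$ and $F(p)\ge F(\mu)$ by Lemma 2. Also $w_v\le\Delta/(1-\theta)$.

**Part (a).** Fix an integer $\ell\ge1$ and put $L=\lceil(\Delta/\theta)^\ell\rceil$. Root each tree. Repeatedly detach the subtree of a deepest node whose remaining subtree has at least $L$ nodes. This cuts at most $n/L$ edges and leaves a spanning forest $G'$ whose components have at most $\Delta L$ nodes.

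At most $\Delta^\ell$ nodes lie at distance less than $\ell$ from any node. Bounding the spectral norm by the largest row sum gives

$$\Lambda(G')\le\Lambda:=\Delta^\ell+\theta^\ell\Delta L.$$

The functions $F$ for $G$ and $G'$ differ by the sum, over cut edges $e=uv$, of $I_e=F_e-N(a_u)-N(a_v)$. We have $\nabla_vI_e=-\log m_{e\to v}$. By (6) and (2), the difference of this gradient at any two points of $\mathcal P$ has oscillation at most $\beta$. The same holds at $u$. Integrating along a segment, the Bregman divergence of $I_e$ is at least $-2\beta$. Lemmas 2 and 1(2), applied to $G'$, give

$$D(\mu,q)\ge\frac1\Lambda\sum_v\mathrm{KL}(\mu_v\|q_v)-\frac{2\beta n}L.$$

Thus (7) holds with $\alpha=(1-\theta)/(\Delta\Lambda)$ and $\gamma=2\beta/L$. With constants depending only on $\theta$ and $\Delta$, we have $\gamma/\alpha=O(\theta^\ell)$ and $1/\alpha=O(\Delta^\ell)$. Choose $\ell=O(\log(1/\varepsilon))$ so that $\gamma/\alpha\le\varepsilon/2$. Then $1/\alpha$ is polynomial in $1/\varepsilon$, and Lemma 4 gives the claim.

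**Part (b).** Root each tree at a node of degree at most one, so that every node has at most $\Delta-1$ children. Let $M_{uv}=1$ if $v$ is the parent of $u$, and $M_{uv}=0$ otherwise. Then $\|M\|\le\sqrt{\Delta-1}$.

Put $J=\sum_{j\ge0}\theta^jM^j$. The lowest common ancestor of $u$ and $v$ contributes $\theta^{\operatorname{dist}(u,v)}$ to $(JJ^\top)_{uv}$, and all other terms are nonnegative. Hence

$$\Lambda(G)\le\|J\|^2\le\big(1-\theta\sqrt{\Delta-1}\big)^{-2}.$$

By Lemma 1(2), Lemma 4 applies with $\alpha=(1-\theta)/(\Delta\Lambda(G))$ and $\gamma=0$. ∎

## E Proof of Theorem 3

**Part (a).** Use edges as pieces. Then $w_v=(1+(k_v-1)\theta)/(1-\theta)\le2/(1-\theta)$. By (4) and Lemma 1(1),

$$D(a',a)\ge\sum_v\frac{1-(k_v-1)\theta}{1+\theta}\,\mathrm{KL}(a'_v\|a_v)\ge\alpha W(a',a),\qquad\alpha=\frac{(1-\rho)(1-\theta)}4.$$

In particular $D(p,\mu)\ge0$, so

$$F(p)-F(\mu)\ge-\sum_v\operatorname{osc}\nabla_vF(\mu).$$

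It remains to bound these oscillations. Comparison with the uniform prediction gives $R_T\le\log C$, so we may assume $g\ge6$. Put $r=\lfloor g/2\rfloor-1\ge2$. Fix $v$. The nodes within $r$ hops of $v$ induce a tree $H$. Let $\nu$ be the marginals of the CRF with only the potentials of $H$. By Lemma 2 for $H$, expression (5) at $v$ is constant when $a=\nu$.

*The marginals near $v$ are close.* Condition $P(\cdot\mid X)$ on all labels outside $H$. This gives the model on $H$ with altered node potentials at depth $r$. Compare the exact sum-product messages of the two models on $H$.

By (2) and induction, the messages from a node at depth $j$ to its parent are within $\delta$-distance $\beta\rho^{r-j}$. The messages leaving $v$ are then within $\beta\rho^r$. So at $v$ and at its neighbors, the conditional marginals are within $\eta=\Delta\beta\rho^{r-2}$ of $\nu$. A $\delta$-ball is defined by linear inequalities and is convex. Averaging over the outside labels gives $\delta(\mu_u,\nu_u)\le\eta$ for $u=v$ and for all neighbors $u$ of $v$.

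*The gradient is stable.* For an edge $e=uv$, let $\epsilon_v$ be the $\delta$-distance between $m_{e\to v}$ computed at $\mu$ and at $\nu$. Define $\epsilon_u$ likewise. By (6) and (2),

$$\epsilon_v\le\theta(\eta+\epsilon_u),\qquad\epsilon_u\le\theta(\eta+\epsilon_v).$$

Thus $\epsilon_v\le\theta\eta/(1-\theta)$, and (5) gives

$$\operatorname{osc}\nabla_vF(\mu)\le\eta+\frac{\Delta\theta\eta}{1-\theta}\le\frac{2\eta}{1-\theta}.$$

So (7) holds with $\gamma=2\eta/(1-\theta)=O(\rho^{g/2})$, and Lemma 4 applies.

**Part (b).** Here $\Delta\ge3$. For a graph $H$, let $\mathcal Z(H)$ be the average of $\prod_{uv\in E(H)}(1+\theta y_uy_v)$ over $y\in\{\pm1\}^{V(H)}$. We use three published results.

- There are $\Delta$-regular graphs of arbitrarily large girth (Erdős and Sachs, 1963).
- In a zero-field ferromagnetic Ising model, pair correlations are nonnegative and nondecreasing in every coupling (Griffiths, 1967).
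- For a binary model with log-supermodular potentials, the partition function is at least its Bethe approximation (Ruozzi, 2012). In our notation, with edges as pieces and $\phi\equiv1/2$, this gives $\log\mathcal Z(H)\ge-F(a)$ for all $a\in\mathcal P$.

Let $H$ be $\Delta$-regular with girth at least $\max\{g,2d+2\}$ and edge set $E_H$.

*The partition function is exponentially large.* Let every $a_v$ have mean $\epsilon$, and write $F(a)=|V(H)|f(\epsilon)$. The function $f$ is even and depends only on $\theta$ and $\Delta$. At $\epsilon=0$, each edge tilt is $(1+\theta yy')/4$, which gives $f(0)=0$. By (3), the second derivative of each $F_e$ at $\epsilon=0$ is

$$\max_{i,j\in\mathbb R}\{2(i+j)-i^2-j^2-2\theta ij\}=\frac2{1+\theta},$$

while that of $N(a_v)$ is $1$. Hence

$$f''(0)=\frac\Delta{1+\theta}+1-\Delta=\frac{1-\rho}{1+\theta}<0.$$

Therefore $\log\mathcal Z(H)\ge2c_0|E_H|$ for some $c_0=c_0(\theta,\Delta)\in(0,1)$.

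*Many well-separated edges have correlated endpoints after deletion.* Call two edges *near* if they have endpoints at distance at most $2d$ in $H$. Let $M=M(\Delta,d)\ge1$ bound the number of edges near a given edge. Delete each edge independently with probability $\pi=c_0/(2M)$, obtaining $H'$. For $e\in E_H$, let $\kappa_e\in[0,1]$ be the correlation of its endpoints in the Ising model on $H'-e$. It is independent of whether $e$ is deleted.

Adding an edge multiplies $\mathcal Z$ by $1+\theta\kappa$, where $\kappa\in[0,1]$ is the current correlation of its endpoints. So each deletion lowers $\log\mathcal Z$ by at most $1$, and $\mathbb E\log\mathcal Z(H')\ge c_0|E_H|$. Building $H'$ one edge at a time and using Griffiths' monotonicity also gives $\log\mathcal Z(H')\le\sum_{e\in E_H}\kappa_e$. Thus $\sum_e\mathbb E\kappa_e\ge c_0|E_H|$.

Call a deleted edge *isolated* if no other deleted edge is near it. Then

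$$\mathbb E\sum_{e\text{ isolated}}\kappa_e\ge\sum_{e\in E_H}\pi\,(\mathbb E\kappa_e-\pi M)\ge\frac{\pi c_0}2|E_H|.$$

Fix an outcome that attains this bound.

*The instance.* Form $G$ from $H'$ by adding, for each isolated edge $e$, a reader $z_e$ adjacent to the two endpoints of $e$. Then $G$ is a subgraph of a subdivision of $H$. It has the required girth and degree, and $n\le2|E_H|$. Distinct readers are at distance at least $2d+3$.

Use the construction of Appendix C. Every node at distance more than $d$ from all readers carries $\xi$. An edge between non-readers is off exactly when an endpoint carries $\xi=0$.

If $\xi=0$, all nontrivial edge potentials lie in the egonets of the readers. These egonets are disjoint, mutually nonadjacent trees, so $\kappa_{z_e}(0)=0$. If $\xi=1$, delete $z_e$ and sum out the other readers. By (8), this leaves the Ising model on $H'$ with extra ferromagnetic couplings, so $\kappa_{z_e}(1)\ge\kappa_e$. Lemma 5 and the Cauchy–Schwarz inequality give

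$$R_T\ge\frac{\tau^4}{64|E_H|}\cdot\frac{(\pi c_0|E_H|/2)^2}{|E_H|}=\frac{\tau^4\pi^2c_0^2}{256}.$$

This constant depends only on $\theta$, $\Delta$ and $d$.

Finally, every node at distance exactly $d+1$ from a reader carries $\xi$. If a reader has no such node, its component does not contain $\xi$ and its marginal is constant. The marginals of non-readers are constant as well. So every $\mu_v$ is a function of the attributes within $d+1$ hops of $v$. ∎
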